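# Exit Times of the Minibatch Stochastic Three Points Method: A $\sqrt{b\log b}$ Law

Claude

*Autonomous unpublished manuscript*

## Abstract

The stochastic three points method never leaves its initial level set, but its minibatch version (MiSTP) can. We determine how long this takes when the minibatch size $b$ is large and the search directions have a density. The exit time is $\exp(\Theta(\sqrt{b\log b}))$ for nondegenerate nonconvex problems, and we find the exact constant in the exponent for strongly convex problems with Gaussian directions. In the latter case, MiSTP with a fixed stepsize and growing minibatch sizes $b_k$ converges almost surely if and only if $b_k\log\log k/\log^2k\to\infty$. We also show that minibatch noise need not act as a temperature: with bounded steps and large minibatches, MiSTP can abandon an arbitrarily deep global minimum.

## 1 Introduction

We study the unconstrained problem
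$$\min_{x\in\mathbb R^d} f(x):=\mathbf E[f_\xi(x)],\tag{1}$$
where the functions $f_\xi$ are smooth and only their values are available. The main example is a finite sum, with $\xi$ uniform on $\{1,\dots,n\}$.

The stochastic three points (STP) method of Bergou et al. (2020) draws a direction $s$ and moves from $x$ to the best of $x$, $x+\alpha s$ and $x-\alpha s$. Boucherouite et al. (2022) introduced MiSTP, which ranks these points by their average loss on a fresh minibatch of size $b$. Chayti et al. (2025) obtained better complexity bounds after discarding the point $x$, noting that it no longer guarantees descent. El Bakkali El Kadi and Saadi (2025) proved almost sure convergence of STP with exact evaluations.

The convex analyses of both STP and MiSTP use the radius of the initial level set. Only STP is guaranteed to stay in that set. This leads to our question: *for how long does the third point keep MiSTP inside a level set?*

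Earlier work suggests two answers. A fixed uphill move is accepted with probability $e^{-\Omega(b)}$. This fact underlies variable-sample random search on finite sets (Homem-de-Mello, 2003), and it suggests an exit time exponential in $b$. The closest work to ours, by Ball et al. (2003), points elsewhere. They observed that greedily accepting noisy improvements approximates thermal dynamics, at a temperature proportional to the standard deviation of the noise; see also Branke et al. (2008). This approximation, which they note is not exact, suggests an exit time $\exp(\Theta(\sqrt b))$ and concentration near global minimizers. We show that none of these predictions holds in general for MiSTP.

Rigorous results on noisy simulated annealing (Gelfand and Mitter, 1989; Gutjahr and Pflug, 1996) concern noise that is dominated by an explicit temperature. Azizian et al. (2024) describe the large deviations of SGD for small stepsizes. We know of no earlier exit time asymptotics for MiSTP, and of no necessary and sufficient condition on its minibatch sizes for almost sure convergence.

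We follow the classical strategy of matching an exponential supermartingale with an explicit escape route (Freidlin and Wentzell, 2012). Our threshold for minibatch growth is analogous to Hajek's (1988) threshold for cooling schedules.

### 1.1 Contributions

- For nondegenerate nonconvex problems with $d\ge2$, the exit time is $\exp(\Theta(\sqrt{b\log b}))$ (Theorem 1).
- Returning to a well can take time $e^{\Omega(b)}$. As a result, MiSTP can spend an exponentially small fraction of its time near the global minimizer, even under isotropic additive noise (Theorem 2).
- For strongly convex problems, we compute the constant in the exponent. It is the same for every stepsize and every direction distribution satisfying our assumptions (Theorem 3).
- For growing minibatches, we find the threshold for almost sure convergence and the exact value of $\limsup_k f(x_k)$ at that threshold (Theorem 4).

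### 1.2 Outline

Section 2 recalls the method and proves three key lemmas. Section 3 states the theorems, whose proofs are in Appendix A. Section 4 gives examples and comparisons with other methods, and Section 5 concludes.

### 1.3 Notation

We write $\|\cdot\|$ for the Euclidean norm, $f_*=\min f$, and $f_{\mathcal B}$ for the average of $f_\xi$ over a minibatch $\mathcal B$. Put
$$\lambda=\lambda_b=\sqrt{b\log b},\qquad \delta=\sqrt{(\log b)/b},\qquad\text{so that }\lambda\delta=b\delta^2=\log b.$$
The covariance matrix of $\nabla f_\xi(x)$ is $\Sigma(x)$. The standard deviation of $f_\xi(y)-f_\xi(x)$ is $w(x,y)$.

Positive constants $c,C$ may change from line to line. They may depend on the problem and on fixed parameters, but not on $b$ or the current iterate. Unless stated otherwise, limits are taken as $b\to\infty$.

## 2 MiSTP method

**Algorithm 1** (MiSTP; Boucherouite et al., 2022). Fix $x_0$, a stepsize $\alpha>0$ and a distribution $\mathcal D$. For $k=0,1,\dots$:

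1. Draw $s_k\sim\mathcal D$.
2. Draw a minibatch $\mathcal B_k$ of $b_k$ independent copies of $\xi$.
3. Let $x_{k+1}$ minimize $f_{\mathcal B_k}$ over $\{x_k,\ x_k+\alpha s_k,\ x_k-\alpha s_k\}$.

Ties are broken by any fixed rule. For finite sums, step 2 is sampling with replacement. We take $b_k=b$ unless stated otherwise, and we study
$$T_H=\min\{k\ge0: f(x_k)\ge H\}.$$

**Assumption 1.** Every $f_\xi$ has an $L$-Lipschitz gradient and satisfies $\|\nabla f_\xi(0)\|\le G$. Moreover, $f$ is finite and $f(x)\ge c\|x\|^2-C$.

It follows that
$$|f_\xi(y)-f_\xi(x)|\le\big(G+L\max\{\|x\|,\|y\|\}\big)\|y-x\|,\tag{2}$$
so $w$ is locally Lipschitz. If $x$ and $y$ are within distance $r$ of $\bar x$, then
$$\big|\,w(x,y)-\|\Sigma(\bar x)^{1/2}(y-x)\|\,\big|\le Lr\|y-x\|.\tag{3}$$

The exit time will be governed by the noisiest comparison between two points of equal height:
$$\sigma(h)=\max\{w(x,y): f(x)=f(y)=h\},\qquad h>f_*.$$

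We use Hoeffding's inequality in the following form. An average of $b$ i.i.d. variables in $[-M,M]$ with mean $m>0$ is nonpositive with probability at most $\exp(-bm^2/(2M^2))$.

### 2.1 Assumption on the directions

**Assumption 2.** The step $z=\alpha s$ has a finite second moment and an even, bounded, lower semicontinuous density $q$ with $q(0)>0$.

This covers the uniform distribution on a ball and the Gaussian distribution, which is the default in the experiments of Boucherouite et al. Assumptions 1 and 2 are in force throughout.

Let $K$ and $V$ be compact sets, with $V$ of positive volume, and suppose that
$$q(y-x)>0\quad\text{and}\quad f(y)<\min\{f(x),f(2x-y)\}\qquad\text{for all }x\in K,\ y\in V.\tag{4}$$
By compactness and Hoeffding's inequality, MiSTP moves from any point of $K$ into $V$ with probability at least $c$, for all large $b$. We call this a *descent move*.

### 2.2 Key lemmas

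The following heuristic explains the scale. A trial point at height about $\Delta\approx\delta$ above the iterate is proposed with probability $b^{-1/2+o(1)}$. It is accepted with probability about $\exp(-b\Delta^2/(2\sigma^2))$. The negative log-probability per unit of height is therefore
$$\frac{\log b}{2\Delta}+\frac{b\Delta}{2\sigma^2},$$
whose minimum is $\lambda/\sigma$. The first lemma shows that no route is cheaper.

**Lemma 1.** Let $f_*<h_0<h_1$, and suppose that $\{h_0\le f\le h_1\}$ contains no critical point. Let $\theta:[h_0,h_1]\to(0,\infty)$ be continuous, with $\theta(h)\sigma(h)<1$ for all $h$. Suppose that $b$ is large, all minibatch sizes are at least $b$, and $f(x_0)<h_1$. Then the sequence $(x_k)_{k\ge1}$ enters $\{f\ge h_1\}$ before $\{f\le h_0\}$ with probability at most
$$\exp\Big(-\lambda_b\int_{\max\{h_0,f(x_0)\}}^{h_1}\theta(h)\,dh\Big).$$

*Proof.* Let $\Theta(h)$ be the integral of $\theta$ over $[h_0,h_1]\cap(-\infty,h]$. Consider one iteration $x\to x'$ with $f(x)<h_1$ and minibatch size $m\ge b$. Put $Y=\Theta(f(x'))-\Theta(f(x))$. We claim that
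$$\mathbf E\big[e^{\lambda_mY};\,Y>0\big]\to0\quad\text{as }m\to\infty,\text{ uniformly in }x.\tag{5}$$
Each trial point $y$ has density $q(y-x)$, and it can win only if $f_{\mathcal B}(y)\le f_{\mathcal B}(x)$. Write $\Delta=f(y)-f(x)$, and split at a small constant $\eta\in(0,1)$.

*Small increases, $0<\Delta\le\eta$.* These contribute only if $[f(x),f(x)+\eta]$ meets $[h_0,h_1]$. Let $\bar\theta$ be the maximum of $\theta$ on the intersection. Let $M$ bound $|f_\xi(y)-f_\xi(x)|$ on $\{f\le h_1+1\}$. For sufficiently small fixed $\eta,\varepsilon>0$, all the pairs under consideration satisfy
$$\bar\theta^2\big(w(x,y)^2+M\eta\big)\le1-\varepsilon.$$
Otherwise, compactness would give $f(x)=f(y)=h\in[h_0,h_1]$ with $\theta(h)w(x,y)\ge1$. Bernstein's inequality now bounds the probability that $y$ wins by
$$\exp\Big(-\frac{m\Delta^2}{2(w(x,y)^2+2M\Delta/3)}\Big)\le\exp\Big(-\frac{m\bar\theta^2\Delta^2}{2(1-\varepsilon)}\Big).$$
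For small $\eta$, the compact set $\{h_0-\eta\le f\le h_1+\eta\}$ has no critical point. The image of Lebesgue measure on this set under $f$ therefore has a bounded density. Since $q$ is bounded, the contribution to (5) is at most
$$C\int_{\mathbb R}\exp\Big(\lambda_m\bar\theta\Delta-\frac{m\bar\theta^2\Delta^2}{2(1-\varepsilon)}\Big)d\Delta\le \frac{C}{\sqrt m}\,e^{(1-\varepsilon)\lambda_m^2/(2m)}=Cm^{-\varepsilon/2}.$$

*Large increases, $\Delta>\eta$.* By (2) and quadratic growth, $|f_\xi(y)-f_\xi(x)|\le C(1+\|y\|^2)\le C\Delta$. Hence $y$ wins with probability at most $e^{-cm}$. Since $Y$ is bounded, the contribution is at most $2e^{C\lambda_m-cm}$. This proves (5).

Now define $W(x)=e^{\lambda_b\Theta(f(x))}\mathbf 1\{f(x)>h_0\}$. If $f(x)\le h_0$, then (5) and $\lambda_b\le\lambda_m$ give $\mathbf EW(x')\le1$.

If $h_0<f(x)<h_1$, then $\|\nabla f(x)\|\ge c$. For a small fixed $r$, every step $z$ within $r/2$ of $-r\nabla f(x)/\|\nabla f(x)\|$ satisfies $q(z)\ge c$, $f(x+z)\le f(x)-c$ and $f(x-z)\ge f(x)$. Thus $W(x')\le W(x)/2$ with probability at least $c$, for large $b$. Together with (5), this gives $\mathbf EW(x')\le W(x)$.

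The lemma follows by optional stopping at the first $k\ge1$ with $f(x_k)\notin(h_0,h_1)$. ∎

A union bound over the visits to $\{f\le h_0\}$ gives, for every integer $N$,
$$\mathbf P(T_{h_1}\le N)\le o(1)+N\exp\Big(-\lambda\int_{h_0}^{h_1}\theta\Big),\tag{6}$$
where $x_0$ is fixed and the $o(1)$ term does not depend on $N$.

The next two lemmas construct escape routes. Call a pair of distinct points $(x,y)$ *$\kappa$-admissible* if $\|x\|,\|y\|\le1/\kappa$ and
$$q(y-x)\ge\kappa,\qquad w(x,y)\ge\kappa\|y-x\|,\qquad f(y)+f(2x-y)-2f(x)\ge\kappa\|y-x\|^2.$$

**Lemma 2.** Fix $\kappa,\gamma>0$. If $(x,y)$ is $\kappa$-admissible and $f(y)-f(x)\le\gamma\delta\,w(x,y)$, then
$$\mathbf P\big(f_{\mathcal B}(y)<f_{\mathcal B}(x)<f_{\mathcal B}(2x-y)\big)\ge b^{-\gamma^2/2-o(1)},$$
uniformly over such pairs.

*Proof.* We use Cramér's change of measure. The variable
$$X=\frac{f(y)-f(x)-f_\xi(y)+f_\xi(x)}{w(x,y)}$$
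has mean $0$ and variance $1$, and it is uniformly bounded. Hence $\psi(t)=\log\mathbf Ee^{tX}$ satisfies $\psi(t)=t^2/2+O(t^3)$ and $\psi'(t)=t+O(t^2)$ uniformly. If the minibatch average $\bar X$ exceeds $\gamma\delta$, then $f_{\mathcal B}(y)<f_{\mathcal B}(x)$.

Fix $\varepsilon>0$ and tilt the law of $X$ by $e^{tX-\psi(t)}$, where $t=(1+\varepsilon)\gamma\delta$. Under the tilted law, $\bar X$ has mean $t+O(t^2)$ and variance $O(1/b)=o(\delta^2)$. It therefore lies in $(\gamma\delta,(1+2\varepsilon)\gamma\delta)$ with probability at least $1/2$. Undoing the tilt,
$$\mathbf P(\bar X>\gamma\delta)\ge\tfrac12e^{b\psi(t)-bt(1+2\varepsilon)\gamma\delta}=b^{-\gamma^2(1+\varepsilon)(1+3\varepsilon)/2-o(1)}.$$

The second difference $f_\xi(y)+f_\xi(2x-y)-2f_\xi(x)$ has absolute value at most $L\|y-x\|^2$. Its minibatch average is thus positive except with probability $e^{-b\kappa^2/(2L^2)}$. When it is positive, $f_{\mathcal B}(y)<f_{\mathcal B}(x)$ implies $f_{\mathcal B}(x)<f_{\mathcal B}(2x-y)$. Since $\varepsilon$ was arbitrary, the lemma follows. ∎

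MiSTP can repeat such moves by jumping back and forth across a valley.

**Lemma 3.** Let $u$ be a unit vector with $u^\top\Sigma(\bar x)u>0$. Suppose that $f$ is strongly convex, or that $f$ is $C^2$ and $u^\top\nabla^2f(\bar x)u>0$. Then there are an open ball $U$ centered at $\bar x$ and a constant $C$ such that the following holds for all large $b$.

Let $S\subset U$ be a segment parallel to $u$, with $f\ge h$ at both endpoints and $f\ge h-r^2$ on $S$, where $r>0$. Start from $x\in S$ with $f(x)\le h-\delta^2$. With probability at least $b^{-C\lceil r/\delta\rceil}$, MiSTP comes within distance $\delta^2$ of $S\cap\{f=h\}$ in at most $\lceil r/\delta\rceil$ iterations.

*Proof.* By (3), the curvature hypothesis and $q(0)>0$, we can choose $U$ and $\kappa$ so that the following holds in the concentric ball of twice the radius. Every pair of distinct points whose difference makes an angle at most $\kappa$ with $\pm u$ is $\kappa$-admissible.

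Let $p$ minimize $f$ on $S$. It is not an endpoint, so on $S$ we have
$$\ell(y):=\sqrt{f(y)-f(p)}\le\sqrt L\,\|y-p\|.$$
Put $\bar\ell=\sqrt{h-f(p)}\in[\delta,r]$. Starting with $y_0=x$, use the intermediate value theorem to choose $y_j\in S$ on alternating sides of $p$, with
$$\ell(y_j)=\min\{\ell(x)+j\delta,\ \bar\ell\}.$$
Height $h$ is reached after at most $\lceil r/\delta\rceil$ terms. For $j\ge1$,
$$\|y_j-y_{j-1}\|\ge\frac{\ell(y_j)}{\sqrt L}\ge\frac{\delta}{\sqrt L},\qquad f(y_j)-f(y_{j-1})\le2\delta\,\ell(y_j)\le2\sqrt L\,\delta\|y_j-y_{j-1}\|.$$

Move each of $y_{j-1},y_j$ by at most $\delta^2$. The direction of their difference changes by $O(\delta)$, its length changes by a factor $1+O(\delta)$, and their heights change by $O(\delta^2)$. Lemma 2 therefore applies to the perturbed pair with a fixed $\gamma$. So MiSTP moves from anywhere in the $\delta^2$-ball around $y_{j-1}$ into the $\delta^2$-ball around $y_j$ with probability at least $c\,\delta^{2d}b^{-\gamma^2}\ge b^{-C}$. Multiply these bounds over $j$. ∎

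## 3 Exit time analysis

We begin with the nonconvex case.

**Assumption 3.** We have $d\ge2$, the function $f$ is $C^2$ with nonsingular Hessian at every critical point, and $\Sigma(x)$ is positive definite for all $x$.

**Theorem 1 (nonconvex case).** Let Assumptions 1–3 hold and let $H>f(x_0)$. There are $c,C>0$ such that
$$\mathbf P\Big(T_H\ge e^{c\sqrt{b\log b}}\Big)\to1,\qquad\text{and}\qquad \mathbf E\,T_H\le e^{C\sqrt{b\log b}}\ \text{ for all large }b.$$
The upper bound is uniform in the starting point.

*Proof.* See Appendix A.1. ∎

Theorem 1 says that MiSTP can always climb outward at this speed. Climbing a concave hill is much slower, so a well located at the top of such a hill is abandoned.

**Theorem 2 (abandoned wells).** Let Assumptions 1–3 hold, with $\|s\|\le1$ almost surely. Let $\alpha<R_1<R_2$. Suppose that $\nabla^2f\preceq-\mu I$ on $\{R_1-\alpha\le\|x\|\le R_2+\alpha\}$ for some $\mu>0$, and that
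$$\Gamma:=\min_{R_1-\alpha\le\|x\|\le R_1}f(x)-\max_{R_2-\alpha\le\|x\|\le R_2}f(x)>0.$$
Then there are $c,C>0$ such that, for all large $b$, every $x_0$ and every $k\ge e^{C\sqrt{b\log b}}$,
$$\mathbf P(\|x_k\|\le R_1)\le e^{-cb}.$$

*Proof.* See Appendix A.2. ∎

For strongly convex problems we identify the constant in the exponent.

**Assumption 4.** The function $f$ is $\mu$-strongly convex with minimizer $x_*$, and $q>0$ everywhere.

The individual $f_\xi$ need not be convex, and $d=1$ is allowed. Define
$$J(H)=\int_{f_*}^{H}\frac{dh}{\sigma(h)}\in(0,\infty].$$

**Theorem 3 (strongly convex case).** Let Assumptions 1, 2 and 4 hold and let $H>f(x_0)$. Then
$$\frac{\log T_H}{\sqrt{b\log b}}\to J(H)\ \text{ in probability},\qquad \frac{\log\mathbf E\,T_H}{\sqrt{b\log b}}\to J(H).$$
If $J(H)<\infty$, the bound $\mathbf E\,T_H\le e^{(J(H)+o(1))\lambda}$ is uniform in the starting point.

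*Proof.* See Appendix A.3. ∎

**Theorem 4 (growing minibatches).** Let Assumptions 1, 2 and 4 hold, with $\Sigma(x_*)\ne0$. Let $b_k$ be a deterministic nondecreasing sequence tending to infinity, and put
$$a=\liminf_{k\to\infty}\frac{b_k\log\log k}{\log^2k}.$$
Then $x_k\to x_*$ with probability one if $a=\infty$, and with probability zero otherwise. If $0<a<\infty$, the equation $J(H)=1/\sqrt{2a}$ has a unique solution $H_a$, and
$$\limsup_{k\to\infty}f(x_k)=H_a\quad\text{almost surely}.$$

*Proof.* See Appendix A.4. ∎

## 4 Examples

### 4.1 Quadratics, ridge regression and regularized logistic regression

Let $f_\xi(x)=\frac12x^\top Ax+\langle\xi,x\rangle$, where $A\succ0$ and $\xi$ is bounded with covariance $\Sigma\neq0$. Let $\Lambda$ be the largest eigenvalue of $A^{-1}\Sigma$. Here $w(x,y)=\|\Sigma^{1/2}(y-x)\|$, which is maximized on a level ellipsoid by an antipodal pair. Hence $\sigma(h)=\sqrt{8\Lambda(h-f_*)}$. With Gaussian directions, Theorems 3 and 4 give
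$$\log \mathbf E\,T_H\sim\sqrt{\frac{(H-f_*)\,b\log b}{2\Lambda}},\qquad\qquad \limsup_{k\to\infty}\big(f(x_k)-f_*\big)=\frac{\Lambda}{a}\quad\text{almost surely}.$$

Ridge regression and regularized logistic regression on a finite dataset also satisfy Assumptions 1 and 4. If $\Sigma(x_*)\neq0$, then (3) shows that the same formula for $\sigma(h)$ holds asymptotically as $h\downarrow f_*$, with $A=\nabla^2f(x_*)$ and $\Sigma=\Sigma(x_*)$.

### 4.2 MiSTP vs. SGD and other zero-order methods

Let $f$ be strongly convex. Three closely related methods have exit times on other scales.

*SGD.* A step $x\to x'$ with stepsize $\gamma\le1/L$ satisfies
$$f(x')-f_*\le(1-\gamma\mu)(f(x)-f_*)+\tfrac\gamma2\|\nabla f_{\mathcal B}(x)-\nabla f(x)\|^2.$$
Crossing height $H$ requires a squared gradient error of at least $2\mu(H-f_*)$. By Hoeffding's inequality, $T_H\ge e^{cb}$ with probability tending to one.

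*MiSTP with coordinate directions.* The iterates lie on a lattice, which has finitely many points below height $H$. Before time $T_H$, every uphill move therefore gains at least a fixed height and has probability at most $e^{-cb}$. Again, $T_H$ is at least exponential in $b$ with probability tending to one.

*Two points with Gaussian directions.* Without the point $x$, any step longer than the diameter of $\{f\le H\}$ leaves that set. Hence $\mathbf E\,T_H$ is bounded in $b$.

### 4.3 An abandoned global minimum

Let $d\ge2$. Take a smooth $f$ that equals $-\|x\|^2/2$ for $2\le\|x\|\le5$ and equals $\|x\|^2$ for large $\|x\|$. Place its global minimum inside $\{\|x\|<2\}$, at any desired depth. By Sard's theorem, adding an arbitrarily small linear function makes all critical points nondegenerate.

Let $f_\xi(x)=f(x)+\langle\xi,x\rangle$, with $\xi$ uniform on $\{\pm e_1,\dots,\pm e_d\}$. This is a finite sum with $\Sigma\equiv I/d$. Take $\mathcal D$ uniform on the unit ball and $\alpha\le1/2$. Theorem 2 applies with $R_1=3$ and $R_2=4$. Even if MiSTP starts at the global minimizer, its long-run probability of being in the central well is at most $e^{-cb}$. A Gibbs distribution at vanishing temperature would concentrate in that well.

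## 5 Conclusion

The third point confines MiSTP for a time $\exp(\Theta(\sqrt{b\log b}))$. On strongly convex problems, an optimal escape route makes many slightly uphill jumps between the two points of each level that are noisiest to compare. This gives the exact exponent and the critical minibatch growth $\log^2k/\log\log k$.

The results are asymptotic in $b$ with the problem and stepsize fixed, and the error terms are not uniform in $d$ or $\alpha$. We have not determined the constant in the nonconvex case. Directions uniform on a sphere are also not covered.

## A Proofs

### A.1 Proof of Theorem 1

*Lower bound.* The compact set $\{f\le H\}$ contains finitely many critical points. Choose $[h_0,h_1]\subset(f(x_0),H)$ without critical values. Apply (6) with a small constant $\theta$, and use $T_H\ge T_{h_1}$.

*Upper bound.* Call a point *good* if it has a neighborhood and a constant $C$ such that, for all large $b$ and all starting points in that neighborhood,
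$$\mathbf P(T_H\le C\sqrt b)\ge e^{-C\lambda}.\tag{7}$$
The good points form an open set containing $\{f>H\}$, and (7) holds uniformly on each compact subset of it. If all points are good, then (7) holds uniformly on $\mathbb R^d$. The Markov property then gives $\mathbf E\,T_H\le C\sqrt b\,e^{C\lambda}$, as required.

Suppose instead that the compact set of bad points is nonempty, and let $\bar x$ be a bad point of largest norm. Every point of $O=\{x:\|x\|>\|\bar x\|\}$ is good. We show that, from a neighborhood of $\bar x$, MiSTP reaches a fixed compact subset of $O$ within $C\sqrt b$ iterations with probability at least $e^{-C\lambda}$. This makes $\bar x$ good, a contradiction. Write $g=\nabla f(\bar x)$ and $A=\nabla^2f(\bar x)$.

**Case 1: some unit vector $u\perp g$ has $u^\top Au>0$.** Take the ball $U$ from Lemma 3. Choose $t>0$ and $h$ such that
$$\bar x\pm tu\in U,\qquad f(\bar x)<h<\min\{f(\bar x+tu),f(\bar x-tu)\}.$$
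Let $S_x$ be the segment $[x-tu,x+tu]$, and let $K_0=S_{\bar x}\cap\{f=h\}$.

For $p\in K_0$, the pair $(p,\bar x)$ is admissible, by the choice of $U$ in the proof of Lemma 3. Hence $q(\bar x-p)>0$ and $f(\bar x)<f(p)<f(2p-\bar x)$. These conditions are open. So (4) holds for a compact neighborhood $K$ of $K_0$ and a small closed ball $V\subset O$ near $\bar x$.

For $x$ close enough to $\bar x$ and $b$ large, the $\delta^2$-neighborhood of $S_x\cap\{f=h\}$ lies in $K$. Moreover, Lemma 3 applies to $S_x$ with a fixed $r$. Thus MiSTP reaches $K$ within $\lceil r/\delta\rceil\le C\sqrt b$ iterations with probability at least $b^{-C\lceil r/\delta\rceil}\ge e^{-C\lambda}$. A descent move then takes it into $V$.

**Case 2: $u^\top Au\le0$ for all $u\perp g$.** We find a step $z$ with
$$q(z)>0,\qquad \bar x\pm z\in O,\qquad f(\bar x+z)<f(\bar x).$$
Since $d\ge2$, there is a unit vector $u\perp\bar x$ with $\langle g,u\rangle\le0$. Let $t>0$ be small.

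- If $\langle g,u\rangle<0$, take $z=tu$.
- If $g=0$, then $A$ is negative definite. Again take $z=tu$.
- If $g\ne0$ and $\langle g,u\rangle=0$, take $z=tu-\beta t^2g$, where $\beta>0$ and $2\beta|\langle\bar x,g\rangle|<1$. Then $f(\bar x+z)\le f(\bar x)-\beta t^2\|g\|^2+o(t^2)$, and $\|\bar x\pm z\|^2\ge\|\bar x\|^2+t^2(1-2\beta|\langle\bar x,g\rangle|)$.

For starting points near $\bar x$ and steps near $z$, both trial points lie in a fixed compact subset of $O$. The current point loses the comparison with probability tending to one. That subset is therefore reached in one iteration with probability at least $c$. ∎

### A.2 Proof of Theorem 2

Consider an iteration $x\to x'$ with $R_1<\|x\|<R_2$, and condition on the step $z$. Concavity gives
$$f(x+z)+f(x-z)\le2f(x)-\mu\|z\|^2.\tag{8}$$
Suppose that a trial point $y$ has $\Delta=f(y)-f(x)>0$. By (8), it is higher than the opposite trial point by at least $2\Delta+\mu\|z\|^2$. By (2), the corresponding sample differences are at most $M\|z\|$ in absolute value, for a constant $M$. Thus $y$ wins with probability at most
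$$\exp\Big(-\frac{b(2\Delta+\mu\|z\|^2)^2}{2M^2\|z\|^2}\Big)\le\exp\Big(-\beta b\Delta-\frac{b\mu^2\|z\|^2}{2M^2}\Big),\qquad \beta=\frac{2\mu}{M^2}.$$
It follows that
$$\mathbf E\big[e^{\beta b(f(x')-f(x))};\,f(x')>f(x)\big]\le2\,\mathbf E\,e^{-b\mu^2\|z\|^2/(2M^2)}\to0.$$

Choose $r>0$ with $\mathbf P(\|z\|\ge r)\ge1/2$. By (8) and Hoeffding's inequality, $f(x')\le f(x)-\mu r^2/4$ with probability at least $1/2-o(1)$, uniformly in $x$. Hence, for large $b$, the process $e^{\beta bf(x_k)}$ is a supermartingale while $R_1<\|x_k\|<R_2$.

The condition $\Gamma>0$ forces $R_1<R_2-\alpha$. Steps have length at most $\alpha$. By optional stopping, a trajectory started in $\{R_2-\alpha\le\|x\|<R_2\}$ reaches $\{\|x\|\le R_1\}$ before $\{\|x\|\ge R_2\}$ with probability at most $e^{-\beta\Gamma b}$.

Apply Theorem 1 with $H>\max_{\|x\|\le R_2}f(x)$, and put $N=b\lceil2e^{C\lambda}\rceil$. Use Markov's inequality on each of $b$ consecutive blocks of iterations. It shows that, from any starting point, MiSTP visits $\{\|x\|\ge R_2\}$ within $N$ iterations with probability at least $1-2^{-b}$.

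For $k\ge N$, apply this to the time interval $[k-N,k]$. A union bound over the last such visit gives
$$\mathbf P(\|x_k\|\le R_1)\le2^{-b}+Ne^{-\beta\Gamma b}.$$
Since $\log N=O(\lambda)=o(b)$, the theorem follows. ∎

### A.3 Proof of Theorem 3

*Properties of $\sigma$.* Each ray from $x_*$ meets $\{f=h\}$ exactly once. At distance $t$ from $x_*$, the radial derivative of $f$ is at least $\mu t$. The intersection point is therefore locally Lipschitz in $h>f_*$, uniformly over rays. It follows that $\sigma$ is locally Lipschitz on $(f_*,\infty)$, so the integral of $1/\sigma$ diverges at any zero of $\sigma$. It also diverges at infinity, since (2) gives $\sigma(h)\le C(1+h-f_*)$.

If $\Sigma(x_*)=0$, then (3) gives $\sigma(h)\le C(h-f_*)$, and $J\equiv\infty$.

If $\Sigma(x_*)\ne0$, apply (3) to the chord through $x_*$ along a leading eigenvector of $\Sigma(x_*)$. This gives $\sigma(h)\ge c\sqrt{h-f_*}$ near $f_*$. Hence $J$ is a continuous increasing bijection from $(f_*,\bar h)$ onto $(0,\infty)$, where $\bar h$ is the first zero of $\sigma$, or infinity if there is none.

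*Lower bound.* Let $0<J'<J(H)$. By monotone convergence, there are $h_0>f_*$ and $\varepsilon>0$ such that $\theta=1/(\sigma+\varepsilon)$ satisfies $\int_{h_0}^H\theta>J'$. By (6), $\mathbf P(T_H\le e^{J'\lambda})\to0$. This proves both lower bounds, and it settles the case $J(H)=\infty$.

*Upper bound.* Let $J(H)<\infty$, so that $\Sigma(x_*)\ne0$ and $\sigma>0$ on $(f_*,H]$. Fix $\varepsilon\in(0,1/4)$.

**Step 1: leaving the bottom.** Apply Lemma 3 at $x_*$, with $u$ a leading eigenvector of $\Sigma(x_*)$. Choose $r>0$ so small that $Cr<\varepsilon$, $\{f\le f_*+r^2\}\subset U$, and $h_0:=f_*+r^2/2<H$.

Every $x$ with $f(x)<h_0$ lies on a chord of $\{f\le f_*+r^2\}$ parallel to $u$. By Lemma 3, for large $b$, MiSTP reaches $\{f\ge h_0\}$ within $C\sqrt b$ iterations with probability at least $e^{-\varepsilon\lambda}$.

**Step 2: climbing near one level.** Fix $h\in[h_0,H]$. Choose points $p_1,p_2$ at height $h$ with $w(p_1,p_2)=\sigma(h)$. Choose disjoint closed balls $U_1,U_2$ around them, so small that $w\ge(1-\varepsilon)\sigma(h)$ on $U_1\times U_2$. By Assumption 4, there is a $\kappa$ for which all pairs in $U_1\times U_2$ and $U_2\times U_1$ are $\kappa$-admissible.

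Since $\nabla f(p_i)\ne0$, the implicit function theorem gives $\eta>0$ such that
$$\operatorname{vol}\{y\in U_i:f(y)\in I\}\ge c|I|\qquad\text{for all intervals }I\subset[h-2\eta,h+2\eta],\ i=1,2.$$
Decrease $\eta$ so that $\sigma\le(1+\varepsilon)\sigma(h)$ on $[h-2\eta,h+2\eta]$.

Suppose that $x$ lies in one of the two balls and $|f(x)-h|\le\eta$. With probability at least $c\delta$, the trial point $y=x+z$ lies in the other ball and satisfies
$$(1-2\varepsilon)\sigma(h)\delta\le f(y)-f(x)\le(1-\varepsilon)\sigma(h)\delta.$$
Lemma 2 applies to this pair with $\gamma=1$. So MiSTP makes such a move with probability at least $c\delta\,b^{-1/2-o(1)}\ge b^{-1-\varepsilon}$. By repeating these moves, it climbs any prescribed height $t$ within $[h-\eta,h+\eta]$ in at most $C\sqrt b$ iterations, with probability at least
$$\exp\Big(-\frac{1+\varepsilon}{1-2\varepsilon}\cdot\frac{\lambda t}{\sigma(h)}-2\log b\Big).\tag{9}$$

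**Step 3: joining the levels.** Finitely many of the intervals $(h-\eta,h+\eta)$ cover $[h_0,H]$. Choose a partition $h_0<h_1<\dots<h_m=H$ with constant spacing $\omega$, so fine that each $[h_j-\omega,h_{j+1}]$ lies in one of these intervals. The partition does not depend on $b$.

Fix $j$, and let $h$ and $U_1$ be the corresponding center and ball. By convexity and $q>0$, condition (4) holds for
$$K=\{h_j\le f\le H\},\qquad V=U_1\cap\{h_j-2\varepsilon\omega\le f\le h_j-\varepsilon\omega\}.$$
So MiSTP can pass from $K$ to $\{f\ge h_{j+1}\}$ by one descent move followed by a climb of height at most $(1+2\varepsilon)\omega$. We also have
$$\frac{\omega}{\sigma(h)}\le(1+\varepsilon)\int_{h_j}^{h_{j+1}}\frac{dt}{\sigma(t)}.$$

Multiply the probabilities of Step 1, of the $m$ descent moves, and of the $m$ climbs (9), stopping early if height $H$ is reached. For large $b$ and every starting point, this gives
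$$\mathbf P(T_H\le C\sqrt b)\ge e^{-(A_\varepsilon J(H)+2\varepsilon)\lambda},\qquad A_\varepsilon=\frac{(1+\varepsilon)^2(1+2\varepsilon)}{1-2\varepsilon}.$$
By the Markov property, $\mathbf E\,T_H\le C\sqrt b\,e^{(A_\varepsilon J(H)+2\varepsilon)\lambda}$. Since $A_\varepsilon\to1$ as $\varepsilon\to0$, the uniform upper bound in expectation follows. Markov's inequality gives the upper bound in probability. ∎

### A.4 Proof of Theorem 4

The sequence $\beta_k=\log^2k/\log\log k$ satisfies $t\beta_k\log(t\beta_k)\sim2t\log^2k$ for each fixed $t>0$. Since $\lambda_b$ is increasing in $b$,
$$\rho:=\liminf_{k\to\infty}\frac{\lambda_{b_k}}{\log k}=\sqrt{2a}.$$
By the properties of $J$ in Appendix A.3, it suffices to prove two claims for $H>f_*$.

**Claim 1. If $J(H)<\infty$ and $\rho J(H)<1$, then almost surely $f(x_k)\ge H$ infinitely often.**

There are $\varepsilon>0$ and infinitely many $N$ such that
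$$(J(H)+\varepsilon)\lambda_{b_N}\le(1-\varepsilon)\log N.$$
For these $N$ we have $b_N\le C\log^2N$. The minibatch sizes are nondecreasing integers. So $[N/2,N)$ contains a run of at least $cN/\log^2N$ consecutive iterations with a common size $b\le b_N$, and this size tends to infinity with $N$.

By Theorem 3, the mean of $T_H$ at this minibatch size is at most $N^{1-\varepsilon}$ from any starting point. The probability of staying below $H$ throughout the run is therefore at most $CN^{-\varepsilon}\log^2N$, which tends to zero. Thus, for each $k_0$, the probability of staying below $H$ forever after time $k_0$ is zero.

**Claim 2. If $\rho>0$ and $\rho J(H)>1$, then almost surely $f(x_k)<H$ for all large $k$.**

As in Appendix A.3, choose $h_0\in(f_*,H)$ and $\theta=1/(\sigma+\varepsilon)$ with $\rho\int_{h_0}^H\theta>1$. Let $E_k$ be the event that $f(x_k)\le h_0$ and the subsequent iterates reach height $H$ before returning to $\{f\le h_0\}$. For large $k$, Lemma 1 gives
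$$\mathbf P(E_k)\le\exp\Big(-\lambda_{b_k}\int_{h_0}^H\theta\Big)\le k^{-1-c}.$$
By the Borel–Cantelli lemma, almost surely only finitely many $E_k$ occur. It remains to show that $\{f\le h_0\}$ is visited infinitely often.

For an iteration $x\to x'$ with step $z$, smoothness and the update rule give
$$\langle\nabla f_{\mathcal B}(x),x'-x\rangle-\tfrac L2\|z\|^2\le f_{\mathcal B}(x')-f_{\mathcal B}(x)\le-|\langle\nabla f_{\mathcal B}(x),z\rangle|+\tfrac L2\|z\|^2.$$
Combining this with the smoothness of $f$,
$$f(x')-f(x)\le-|\langle\nabla f(x),z\rangle|+2\|\nabla f_{\mathcal B}(x)-\nabla f(x)\|\,\|z\|+\tfrac{3L}2\|z\|^2.$$
By Assumption 2 and strong convexity, the conditional expectation of the right side at iteration $k$ is at most
$$-c\|x-x_*\|+\frac{C(1+\|x\|)}{\sqrt{b_k}}+C.$$
For all large $k$, this is at most $-1$ outside a fixed compact set $K$. Since $f\ge f_*$, optional stopping shows that $K$ is almost surely visited infinitely often.

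By convexity and $q>0$, there is a descent move from $K\cap\{f\ge h_0\}$ into $\{f\le(f_*+h_0)/2\}$. The conditional Borel–Cantelli lemma then shows that $\{f\le h_0\}$ is almost surely visited infinitely often. This proves Claim 2 and the theorem. ∎
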